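\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Nonlinear Spectral Truncation For PDEs Over Manifolds,\\ Uniformly In Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral physics informed networks compress an initial condition to $K$ numbers, advance them in time and reconstruct the solution. The design comes from the heat equation $u_t=\epsilon\Delta u$, where keeping $K$ modes costs at most $e^{-\epsilon\lambda_{K+1}t}$ times the discarded tail. We prove this estimate, for all $t\ge0$ and with a bounded loss in the rate, for the Allen-Cahn equation and every dissipative scalar reaction-diffusion equation with analytic nonlinearity, on every closed manifold. The orthogonal projection is replaced by a continuous nonlinear projection onto the same $K$ modes. No spectral gap is assumed. Up to the same loss, the rate is optimal among all continuous encoders. Linear encoders converge only algebraically at a fixed time, and for the Allen-Cahn equation they do not converge at all uniformly in time. We also realize the time stepping by a Lipschitz ODE and find the optimal latent dimension, with its sharp constant.
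\end{abstract}

\section{Introduction}

Many learned solvers for time dependent PDEs consist of an encoder, a finite dimensional evolution and a decoder. Zelig and Dekel \cite{ZD} built Physics Informed Neural Networks (PINNs) of this type over manifolds, modeled on the eigenfunction expansion of the heat equation. They proved approximation bounds for the heat equation on an interval, and applied the design to the Allen-Cahn equation on the sphere and the embedded torus. Their models were trained on a finite dimensional space of initial conditions, yet performed well on larger spaces. They left extrapolation in time for future work.

For the heat equation, generalization and extrapolation have one explanation: the discarded modes decay and never affect the retained ones. For a nonlinear equation, an arbitrarily high mode feeds the low ones and can decide which equilibrium is reached. It is therefore unclear whether $K$ modes of initial data can represent all solutions for all times. We prove that they can.
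\begin{itemize}
\item[(i)] Every initial condition $f$ in a Sobolev ball can be replaced by a combination $\cC_Kf$ of the first $K$ Laplace-Beltrami eigenfunctions, depending continuously on $f$, so that
\[
\|S_tf-S_t\cC_Kf\|_{L_2}\le Ce^{-(\epsilon\lambda_{K+1}-b)t}\|f-P_Kf\|_{L_2},\qquad t\ge0 .
\]
Here $S_t$ is the nonlinear solution operator, $P_K$ is the orthogonal projection, and $C,b$ do not depend on $K$ or $t$ (Theorem \ref{thm:main}).
\item[(ii)] With $(1+o(1))K$ latent variables, the time stepping can be an autonomous Lipschitz ODE and the decoder a Lipschitz map (Theorem \ref{thm:blocks}).
\item[(iii)] No continuous encoder with $K$ outputs does better, apart from the values of $C$ and $b$ (Theorem \ref{thm:width}). The nonlinearity of the encoder is necessary (Theorem \ref{thm:linear}).
\end{itemize}

Quantitative results on learning semilinear parabolic solution operators \cite{LMK,FOW,Sch} use linear encodings and a finite time horizon. Longer horizons are treated by iterating a short time estimate \cite{TS,Sch}. The closest results that cover infinite times come from the theory of inertial manifolds, where each solution is tracked exponentially by a solution on a finite dimensional manifold \cite{FST,FSTi,Zelik}. Xie and Rowley \cite{XR} base a neural operator on this theory. It requires a large gap $\lambda_{K+1}-\lambda_K$, or the spatial averaging property \cite{MS}. These are known only in special geometries \cite{Rom16}, and there are obstructions in general \cite{MSS,EKZ}. We use neither condition and do not construct an inertial manifold. There are also related ideas in control theory. Fursikov \cite{Fur} corrects initial data so that they lie on the stable manifold of a steady state, and \cite{BRS} tracks a non-stationary solution with a finite dimensional force that acts at all times. Our correction acts only at $t=0$ and tracks an arbitrary solution.

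Section 2 fixes the setting and Section 3 recalls the architecture. Section 4 states the results. Section 5 specializes them to the sphere and the torus, and Section 6 discusses their limits. All proofs are in the appendix.

\section{Preliminaries}

\subsection{Spectral truncation over manifolds}

Let $\M$ be a smooth, closed, connected Riemannian manifold of dimension $d$. Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $-\Delta$, with orthonormal eigenfunctions $\phi_k$. Fix $\epsilon>0$ and put
\[
A=-\epsilon\Delta,\qquad \mu_k=\epsilon\lambda_k,\qquad U_K=\operatorname{span}\{\phi_k\}_{k=1}^K\cong\R^K .
\]
We write $P_K$ for the orthogonal projection onto $U_K$, and $Q_K=I-P_K$. With $\omega_d$ the volume of the unit ball of $\R^d$, Weyl's law reads
\begin{equation}\label{weyl}
\#\{k:\lambda_k\le\lambda\}\sim(2\pi)^{-d}\omega_d\operatorname{Vol}(\M)\lambda^{d/2},\qquad\lambda\to\infty .
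\end{equation}
In particular $\mu_{K+1}\asymp K^{2/d}$. The $L_2$ norm is denoted by $\|\cdot\|$, and the Sobolev space $H^s$ has the norm $\|f\|_{H^s}^2=\sum_k(1+\mu_k)^s\langle f,\phi_k\rangle^2$. We fix an integer $r>d/2$ and $R>0$, and take initial conditions from
\[
W_R=\{f:\|f\|_{H^r}\le R\}.
\]
The estimate that we wish to extend to nonlinear equations is
\begin{equation}\label{heat}
\|e^{-tA}f-e^{-tA}P_Kf\|\le e^{-\mu_{K+1}t}\|Q_Kf\|,\qquad t\ge0 .
\end{equation}

\subsection{Reaction-diffusion equations}

We consider
\begin{equation}\label{pde}
u_t=\epsilon\Delta u+F(u),\qquad u(\cdot,0)=f,
\end{equation}
where $F:\R\to\R$ is real analytic and $uF(u)<0$ for large $|u|$. The Allen-Cahn equation is the case $F(u)=u-u^3$. Unless stated otherwise, constants depend only on $\M,\epsilon,F,r,R$.

We use the following standard consequences of the maximum principle, parabolic smoothing and the algebra property of $H^r$ (see \cite{Henry}). The equation defines a global semiflow $S_t$ on $H^r$. The set $\{S_tf:f\in W_R,\ t\ge t_0\}$ is bounded in $H^r$ if $t_0=0$, and in every $H^s$ if $t_0>0$. The map $f\mapsto S_{(\cdot)}f$ is continuous from $H^r$ to $C([0,T];H^r)\cap C^1([t_0,T];C(\M))$ for $0<t_0<T$.

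Equation \eqref{pde} is the gradient flow of $E(v)=\int_\M\big(\frac\epsilon2|\nabla v|^2-G(v)\big)$, where $G'=F$. We need the \L ojasiewicz-Simon inequality for this energy.

\begin{thm}\label{thm:simon}\cite[Theorem 3]{Simon}
For every smooth solution $v_*$ of $Av_*=F(v_*)$ there are $\theta\in(0,1/2)$ and $\sigma>0$ such that
\[
|E(v)-E(v_*)|^{1-\theta}\le\|Av-F(v)\|\qquad\text{whenever }\|v-v_*\|_{C^{2,1/2}}<\sigma .
\]
\end{thm}

We do not assume that the equilibria are isolated or nondegenerate. On the sphere and the torus, rotations produce continuous families of them.

\section{The three blocks of the spectral architecture}

A spectral model of latent dimension $K$, in the sense of \cite{ZD}, is a composition
\[
\tilde u(f,\cdot,t)=\cR(\cD(t,\cC f))
\]
of the following maps.
\begin{enumerate}
\item \textbf{Transformation block.} An encoder $\cC:W_R\to\R^K$.
\item \textbf{Time stepping block.} A map $\cD:[0,\infty)\times\R^K\to\R^K$.
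\item \textbf{Reconstruction block.} A decoder $\cR:\R^K\to L_2(\M)$.
\end{enumerate}
For the heat equation, \cite{ZD} distinguishes the exact \emph{realization} of a block from a network that approximates it. There the realizations are $P_K$, multiplication by $e^{-\mu_kt}$, and summation of the series. Our aim is to find realizations for \eqref{pde}. We measure them against the following benchmark, which is modeled on the nonlinear widths of \cite{DHM}.

\begin{defn}
For $K\ge1$ and $t\ge0$, let
\[
e_K(t)=\inf_{\cC,\,\mathcal G}\ \sup_{f\in W_R}\|S_tf-\mathcal G(\cC f)\|,
\]
where $\cC:W_R\to\R^K$ is continuous in the $H^r$ norm and $\mathcal G:\R^K\to L_2(\M)$ is arbitrary. Let $e_K^{\rm lin}(t)$ be the same quantity for linear maps $\cC:H^r\to\R^K$.
\end{defn}

\section{Theory of the spectral architecture for nonlinear equations}

\subsection{Realization of the blocks}

Our main result is the nonlinear counterpart of \eqref{heat}.

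\begin{thm}\label{thm:main}
There are constants $C,b$ such that for every $K\ge1$ there is a continuous map $\cC_K:W_R\to U_K\cap W_{CR}$ with
\begin{equation}\label{main}
\|S_tf-S_t\cC_Kf\|\le Ce^{-(\mu_{K+1}-b)t}\|Q_Kf\|,\qquad f\in W_R,\quad t\ge0 .
\end{equation}
\end{thm}

Taking $t=0$ shows that $\cC_K$ fixes $U_K\cap W_R$, so it is a nonlinear projection. Once $\mu_{K+1}>b$, the error is $O(K^{-r/d})$ on the whole time axis and tends to zero as $t\to\infty$. This holds even if $f$ lies on the boundary between two basins of attraction.

The theorem also gives generalization beyond the training space. Suppose that a model has error at most $\delta$ at time $t$ for initial conditions in $U_K\cap W_{CR}$. After composition with $\cC_K$, its error on all of $W_R$ is at most $\delta+CK^{-r/d}e^{-(\mu_{K+1}-b)t}$.

The idea of the proof is to let the required decay rate depend on time. Without a spectral gap, eigenvalues of the linearization $A-F'(S_tf)$ may cross any fixed rate in both directions. We lower the rate at the speed $\|\partial_tF'(S_tf)\|_\infty$, so that they can only cross it from below. This monotonicity gives an estimate for the adjoint equation, and duality then produces the correction in $U_K$. By Theorem \ref{thm:simon} the total decrease of the rate is bounded, which accounts for $b$.

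Next we realize the other two blocks.

\begin{thm}\label{thm:blocks}
There are constants $C,b,K_0$ with the following property. Let $K\ge K_0$ and
\[
K'=\#\{k:\mu_k<\mu_{K+1}+b\}=(1+o(1))K .
\]
There exist a continuous $\cC:W_R\to\R^{K'}$, a $C$-Lipschitz $\mathcal F:\R^{K'}\to\R^{K'}$ and a $2$-Lipschitz $\cR:\R^{K'}\to L_2(\M)$ such that, if $\cD$ is the flow of
\begin{equation}\label{ode}
c_k'=-\mu_kc_k+\mathcal F_k(c),\qquad1\le k\le K',
\end{equation}
then for every $f\in W_R$ the function $\tilde u=\cR(\cD(t,\cC f))$ satisfies $\tilde u_t=\epsilon\Delta\tilde u+F(\tilde u)$ exactly, and
\[
\|S_tf-\tilde u(f,\cdot,t)\|\le CK^{-r/d}e^{-(\mu_{K+1}-b)t},\qquad t\ge0 .
\]
\end{thm}

Thus the differential term of the physics informed loss vanishes for this model. Since $\cD$ is a flow, its values on any time window $[0,T]$ determine it for all times by composition, and the error does not accumulate. In this sense the realized architecture extrapolates in time.

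\subsection{Optimality}

\begin{thm}\label{thm:width}
There are constants $C,b$ such that for all $K\ge1$ and $t\ge0$,
\[
e^{-bt}\ \le\ \frac{e_K(t)}{R(1+\mu_{K+1})^{-r/2}e^{-\mu_{K+1}t}}\ \le\ Ce^{bt}.
\]
\end{thm}

\begin{cor}\label{cor:dim}
Fix $t_0>0$. Let $K(\delta)$ be the least latent dimension of a spectral model with a continuous encoder whose error is at most $\delta$ for all $f\in W_R$ and all $t\ge t_0$. Then
\[
K(\delta)\sim\frac{\omega_d\operatorname{Vol}(\M)}{(2\pi)^d}\left(\frac{\log(1/\delta)}{\epsilon t_0}\right)^{d/2},\qquad\delta\to0 .
\]
The models of Theorem \ref{thm:blocks} attain this asymptotic value.
\end{cor}

The leading term does not depend on $F$, and it is the same for the single time $t_0$ as for the interval $[t_0,\infty)$. Linear encoders behave very differently, whatever the other two blocks are.

\begin{thm}\label{thm:linear}
(a) If $F$ is not affine, then for each $t>0$,
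\[
e_K^{\rm lin}(t)\asymp K^{-(2r+2)/d},
\]
with constants that also depend on $t$. The encoder $P_K$ attains this rate.

(b) For the Allen-Cahn equation there is $c>0$ with the following property. For every $K$ and every linear $\cC:H^r\to\R^K$ there are $f,g\in W_R$ with
\[
\cC f=\cC g,\qquad\liminf_{t\to\infty}\|S_tf-S_tg\|\ge c .
\]
\end{thm}

\section{The sphere $\mathbb S^2$ and the embedded torus $\mathbb T\subset\R^3$}

On the sphere take $K=(l+1)^2$, so that $U_K$ consists of the spherical harmonics of degree at most $l$. By Theorem \ref{thm:main}, every Allen-Cahn solution starting in $W_R$ is followed by a solution starting in $U_K$, with error
\[
Cl^{-r}e^{-(\epsilon(l+1)(l+2)-b)t},\qquad t\ge0 .
\]
Corollary \ref{cor:dim} gives $K(\delta)\sim(\epsilon t_0)^{-1}\log(1/\delta)$. A linear encoder needs at least $c\,\delta^{-1/(r+1)}$ outputs for the time $t_0$ alone, and for small $\delta$ no number of outputs suffices on $[t_0,\infty)$. The sphere has unbounded spectral gaps, so exponential tracking by a finite dimensional family of solutions is classical in this case.

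For the torus of revolution with radii $\rho_1>\rho_2$ we know of no proof of the gap condition or of spatial averaging. Our results apply unchanged. The area is $4\pi^2\rho_1\rho_2$, and so
\[
K(\delta)\sim\frac{\pi\rho_1\rho_2}{\epsilon t_0}\log\frac1\delta .
\]

In \cite{ZD} the transformation block is pre-trained to reproduce the initial condition or its spectral coefficients. At $t=0$ nothing improves on the rate of $P_K$. The gain at later times comes from the correction $\cC_Kf-P_Kf$, which is at most a constant times the discarded tail and depends on the future of the solution.

\section{Conclusions and future work}

We showed that the spectral truncation estimate for the heat equation extends to analytic dissipative reaction-diffusion equations on all closed manifolds and for all times, once the projection is allowed to be nonlinear. This determines the latent dimension that the spectral architecture needs.

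The results concern exact realizations of the blocks. We do not bound the number of weights needed to approximate them, and we make no claim about training. The encoder uses $f$ itself. If $f$ ranges over a finite dimensional test space, however large, whose elements are determined by their samples, then $\cC_K$ is a continuous function of the samples. On the whole Sobolev ball, Theorem \ref{thm:linear}(b) shows that no fixed finite set of samples can give convergence uniformly in time.

Two questions remain open. The constant $b$ comes from a compactness argument, and we do not know how it grows as $\epsilon\to0$. We also do not know whether $\cC_K$ can be chosen Lipschitz. From \eqref{main} we get only $\|\cC_Kf-\cC_Kg\|\le\|f-g\|+CK^{-r/d}$.

\appendix
\section{Appendix}

If $w_t+Aw=Vw$ with $|V|\le\Lambda$, then $|w(t+s)|\le e^{\Lambda s}e^{-sA}|w(t)|$ pointwise. Hence, for $s>0$,
\begin{equation}\label{gron}
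\|w(t+s)\|\le e^{\Lambda s}\|w(t)\|,\quad\|w(t+s)\|_\infty\le e^{\Lambda s}\|w(t)\|_\infty,\quad\|w(t+s)\|_\infty\le C_{s,\Lambda}\|w(t)\| .
\end{equation}
Since $r$ is an integer, $r-1/4>d/2$ and $H^{r-1/4}\subset C(\M)$. By interpolation, functions that are bounded in $H^r$ and tend to zero in $L_2$ also tend to zero uniformly. We write
\[
n(u,w)=F(u+w)-F(u)-F'(u)w .
\]
We begin with four lemmas. The first is a uniform version of the classical finite length argument for gradient flows \cite{Simon}.

\begin{lem}\label{lem:length}
For $f\in W_R$ and $u=S_tf$ we have $\|u_t(t)\|_\infty\le Ct^{-7/8}$ on $(0,1]$, and $\int_0^\infty\|u_t\|_\infty dt\le C$.
\end{lem}

\begin{proof}
Both $f$ and $F(u)$ are bounded in $H^r$. Duhamel's formula gives $\|u(t)\|_{H^{r+7/4}}\le Ct^{-7/8}$ for $t\le1$. So $u_t=-Au+F(u)$ obeys the same bound in $H^{r-1/4}$, which proves the first claim.

Let $Z$ be the closure in $C^{2,1/2}$ of $\{S_tf:f\in W_R,\ t\ge1/2\}$. It is compact. Cover the equilibria in $Z$ by finitely many of the open balls of Theorem \ref{thm:simon}. Let $J$ be the finite set of energies of their centers, and $\theta$ the smallest of their exponents. On the rest of $Z$, the function $\|Av-F(v)\|$ has a positive lower bound. Since $E$ is bounded on $Z$,
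\[
\|Av-F(v)\|\ge c\operatorname{dist}(E(v),J)^{1-\theta},\qquad v\in Z .
\]
We have $\frac d{dt}E(u)=-\|u_t\|^2$. Changing variables on the set where $u_t\ne0$ gives
\[
\int_{1/2}^\infty\|u_t\|\,dt\le\frac1c\int_{\min_ZE}^{\max_ZE}\operatorname{dist}(y,J)^{\theta-1}dy<\infty .
\]
Finally $u_t$ solves the linear equation with potential $F'(u)$, so $\|u_t(t+1/2)\|_\infty\le C\|u_t(t)\|$ by \eqref{gron}.
\end{proof}

For $f,g\in W_R$, the difference $w=S_tf-S_tg$ solves $w_t+Aw=Vw$ with
\[
V=\int_0^1F'(\xi S_tf+(1-\xi)S_tg)\,d\xi .
\]
This potential is bounded in $H^r$, uniformly in $t,f,g$. By Lemma \ref{lem:length} there is $\Lambda=\Lambda(R)\ge1$ with
\begin{equation}\label{bv}
|V|\le\Lambda,\qquad\int_0^\infty\|V_t\|_\infty dt\le\Lambda .
\end{equation}
The case $g=f$ covers $V=F'(S_tf)$. The next lemma is the logarithmic convexity argument of \cite{AN}.

\begin{lem}\label{lem:freq}
Let $f\ne g$ belong to $W_R$, let $w=S_tf-S_tg$ and $N=\|A^{1/2}w(0)\|^2/\|w(0)\|^2$. Then
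\[
\|w(t)\|\ge e^{-(N+2\Lambda)(t-s)}\|w(s)\|,\qquad0\le s\le t .
\]
\end{lem}

\begin{proof}
While $w\ne0$, put $q=\langle(A-V)w,w\rangle/\|w\|^2$. It is continuous at $t=0$ because $r\ge1$. For $t>0$ we have $(\log\|w\|)'=-q$ and
\[
q'=-\frac{\langle V_tw,w\rangle+2\|(A-V-q)w\|^2}{\|w\|^2}\le\|V_t\|_\infty .
\]
So $q\le N+2\Lambda$ by \eqref{bv}. This gives the estimate, and shows that $w$ never vanishes.
\end{proof}

The third lemma takes the place of the spectral gap. It derives existence from an estimate for the adjoint operator, following the duality method of \cite{Hor,FI}. Put
\[
X=C_b([0,\infty);L_2(\M)),\qquad|\varphi|_*=\int_0^\infty(1+t)^{1/2}\|\varphi(t)\|\,dt .
\]

\begin{lem}\label{lem:lin}
Let $K\ge1$ and $\mu=\mu_{K+1}$. Let $Y:\M\times[0,\infty)\to[1,\beta]$ be continuous, with $Y_t$ continuous and nonnegative for $t>0$. There is a linear operator $\mathcal T_Y$ that assigns to each $h\in U_K^\perp$ and each $\varphi$ with $|\varphi|_*<\infty$ a mild solution $y$ of
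\[
y'+(A-\mu+Y)y=\varphi,\qquad Q_Ky(0)=h,
\]
such that $\|y\|_X\le C_\beta(\|h\|+|\varphi|_*)$, where $C_\beta$ depends only on $\beta$. If $Y_j$ satisfy the same assumptions and $Y_j\to Y$ uniformly on bounded time intervals, then $\mathcal T_{Y_j}(h,\varphi)\to\mathcal T_Y(h,\varphi)$ in $C([0,T];L_2)$ for every $T$.
\end{lem}

\begin{proof}
\emph{The adjoint estimate.} Write $B=A-\mu+Y$ and $L^*z=-z'+Bz$. Let $\mathcal Z_Y$ be the Hilbert space of all $z$ that lie in $H^1(0,T;L_2)\cap L_2(0,T;H^2)$ for every $T$, satisfy $P_Kz(0)=0$, and have finite norm
\[
\|z\|_{\mathcal Z}^2=\|z(0)\|^2+\int_0^\infty\big(\|z'\|^2+\|Bz\|^2\big)dt .
\]
Note that $\|z(t)\|\le(1+t)^{1/2}\|z\|_{\mathcal Z}$. The subspace $\mathcal Z_0$ of functions that vanish for large $t$ does not depend on $Y$, and it is dense. Indeed, Hardy's inequality gives $\int_0^\infty(1+t)^{-2}\|z\|^2dt<\infty$, so $T^{-2}\int_T^{2T}\|z\|^2dt\to0$. Therefore $\chi(t/T)z\to z$ in $\mathcal Z_Y$, where $\chi$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

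For $z\in\mathcal Z_0$ we have $\frac d{dt}\langle Bz,z\rangle=2\langle Bz,z'\rangle+\langle Y_tz,z\rangle\ge2\langle Bz,z'\rangle$. Integration gives
\[
-2\int_0^\infty\langle Bz,z'\rangle dt\ge\langle B(0)z(0),z(0)\rangle\ge\|z(0)\|^2 .
\]
The middle term is the quadratic form on $H^1$, and the last step uses $z(0)\in U_K^\perp$ and $Y\ge1$. Expanding $\|L^*z\|^2$ and using density, we obtain
\begin{equation}\label{carleman}
\|z\|_{\mathcal Z}^2\le\int_0^\infty\|L^*z\|^2dt\le2\|z\|_{\mathcal Z}^2,\qquad z\in\mathcal Z_Y .
\end{equation}

\emph{Existence.} By \eqref{carleman} and the Riesz representation theorem, there is a unique $z\in\mathcal Z_Y$ such that $y=L^*z$ satisfies
\begin{equation}\label{weak}
\int_0^\infty\langle y,L^*\zeta\rangle dt=\langle h,\zeta(0)\rangle+\int_0^\infty\langle\varphi,\zeta\rangle dt,\qquad\zeta\in\mathcal Z_0 .
\end{equation}
Moreover
\begin{equation}\label{l2}
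\|z\|_{\mathcal Z}\le\Big(\int_0^\infty\|y\|^2dt\Big)^{1/2}\le\|h\|+|\varphi|_* .
\end{equation}
Set $\mathcal T_Y(h,\varphi)=y$ and $\psi=\varphi-Yy$. In \eqref{weak} take $\zeta=\eta(t)\phi_k$, where $\eta(0)=0$ if $k\le K$. The coefficients of $y$ then satisfy
\begin{equation}\label{modes}
y_k'+(\mu_k-\mu)y_k=\psi_k\quad\text{for all }k,\qquad y_k(0)=h_k\quad\text{for }k>K .
\end{equation}
So $y$ is a mild solution with $y(0)\in h+U_K$. The signs of $\mu_k-\mu$ give
\[
\|Q_Ky(t)\|\le\|Q_Ky(s)\|+\int_s^t\|\psi\|\quad(s\le t),\qquad
\|P_Ky(t)\|\le\|P_Ky(s)\|+\int_t^s\|\psi\|\quad(s\ge t).
\]
Average the second inequality over $s\in[t,t+1]$. Average the first over $s\in[t-1,t]$, or take $s=0$ if $t<1$. Together with \eqref{l2}, this proves the bound in $X$.

\emph{Continuity.} Let $z_j,y_j$ correspond to $Y_j$. By \eqref{l2}, the sequence $z_j$ is bounded in $H^1(0,T;L_2)\cap L_2(0,T;H^2)$ for every $T$. Any subsequential weak limit belongs to $\mathcal Z_Y$, by lower semicontinuity. It satisfies \eqref{weak}, because each $\zeta\in\mathcal Z_0$ has bounded support in time. By uniqueness the limit is $z$, so $y_j\to y$ weakly in $L_2(0,T;L_2)$. Testing \eqref{modes} with a compactly supported $\eta$ such that $\eta(0)=1$ now shows that $P_Ky_j(0)\to P_Ky(0)$. Hence $y_j(0)\to y(0)$ in $L_2$, and Gronwall's inequality gives convergence in $C([0,T];L_2)$.
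\end{proof}

\begin{lem}\label{lem:track}
There are constants $C_0,b$ with the following property. For $K\ge1$, $f\in W_R$ and $h\in U_K^\perp\cap W_{R+1}$ there is $p=p(f,h)\in U_K$, continuous in $(f,h)\in H^r\times H^r$, such that $\|p\|_{H^r}\le C_0\|h\|_{H^r}$ and
\[
\|S_t(f+h+p)-S_tf\|\le C_0e^{-(\mu_{K+1}-b)t}\|h\|,\qquad t\ge0 .
\]
\end{lem}

\begin{proof}
It suffices to treat $K\ge K_0$, for a constant $K_0$. For the remaining $K$ we take $p=0$, use \eqref{gron} and enlarge $b$.

\emph{The weight.} Let $\mu=\mu_{K+1}$, $u=S_tf$, $V=F'(u)$, and
\[
\gamma(t)=\mu-\Lambda-1-\int_0^t\|V_s\|_\infty ds,\qquad\Gamma(t)=\int_0^t\gamma(s)\,ds,\qquad Y=\mu-\gamma-V .
\]
Then $Y_t=\|V_t\|_\infty-V_t\ge0$. By \eqref{bv}, $1\le Y\le\beta:=3\Lambda+1$ and $\gamma\ge\mu-b$, where $b=2\Lambda+1$.

\emph{A truncated problem.} On the range of $u$ we have $|\partial_wn(u,w)|\le C_1|w|$ for $|w|\le1$. For $\delta\in(0,1]$ put $\hat n(u,w,t)=n(u,\hat w)$, where $\hat w$ is the point of $[-\delta e^{-t},\delta e^{-t}]$ nearest to $w$. This function vanishes at $w=0$ and is $C_1\delta e^{-t}$-Lipschitz in $w$. Define
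\[
\mathcal N_f(y)=e^{\Gamma}\hat n(u,e^{-\Gamma}y,t),\qquad\text{so that}\qquad|\mathcal N_f(y)-\mathcal N_f(\bar y)|_*\le2C_1\delta\|y-\bar y\|_X .
\]
Fix $\delta$ with $4C_\beta C_1\delta\le1$. Then $y\mapsto\mathcal T_Y(h,\mathcal N_f(y))$ is a contraction of $X$ with constant $1/2$. Its fixed point satisfies $\|y\|_X\le C_0\|h\|$, where $C_0=2C_\beta$. The function $w=e^{-\Gamma}y$ satisfies
\begin{equation}\label{weq}
w_t+Aw=Vw+\hat n(u,w,t),\qquad w(0)=h+p,\qquad\|w(t)\|\le C_0e^{-(\mu-b)t}\|h\|,
\end{equation}
with $p=P_Ky(0)$. In particular $\|p\|_{H^r}\le(1+\mu)^{r/2}C_0\|h\|\le C_0\|h\|_{H^r}$.

\emph{Removing the truncation.} The functions $w(0)$ are bounded in $H^r$, and $\|h\|\le(R+1)(1+\mu)^{-r/2}$. So $\|w(0)\|_\infty\to0$ as $K\to\infty$, uniformly in $f$ and $h$. The right hand side of the equation in \eqref{weq} is $w$ times a potential bounded by $\Lambda+C_1$. If $\mu\ge b+1$, then \eqref{gron} gives
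\[
\|w(t)\|_\infty\le C\|w(0)\|_\infty\quad(t\le1),\qquad\|w(t)\|_\infty\le C\|w(t-1)\|\le Ce^{-t}\|h\|\quad(t\ge1).
\]
Thus $|w|\le\delta e^{-t}$ for $K\ge K_0$, and $\hat n=n$ along $w$. So $u+w$ is a bounded mild solution of \eqref{pde}, and by uniqueness it equals $S_t(f+h+p)$.

\emph{Continuity.} The Picard iterates that start from $y=0$ converge in $X$, uniformly in $(f,h)$. It is therefore enough to show that each iterate is continuous in $(f,h)$, with values in $C([0,T];L_2)$ for every $T$. Let $(f_j,h_j)\to(f,h)$. Then $Y_j\to Y$ and $\Gamma_j\to\Gamma$ locally uniformly, by continuous dependence and the first bound of Lemma \ref{lem:length}. Suppose that $y_j\to y$ locally uniformly and that $y_j$ is bounded in $X$. Then $\mathcal N_{f_j}(y_j)(t)\to\mathcal N_f(y)(t)$ in $L_2$ for each $t$, with norms at most $Ce^{-t}$. Hence the convergence holds in $|\cdot|_*$. The two assertions of Lemma \ref{lem:lin} show that the next iterates are bounded in $X$ and converge locally uniformly. Induction completes the proof.
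\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:track} with $h=-Q_Kf$, and put $\cC_Kf=P_Kf+p(f,-Q_Kf)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blocks}]
We flow out a finite dimensional set of initial conditions, as in \cite{CFNT}, and obtain an ODE from a bi-Lipschitz spectral projection, as in \cite{Rom00}. To compare solutions of different ages, we give every encoded initial condition the same small coefficient in mode $K+1$. Its decay serves as a clock.

Let $\mu=\mu_{K+1}$ and $a=(1+\mu)^{-r/2}$. Apply Lemma \ref{lem:track} with $h=a\phi_{K+1}-Q_Kf$, and put
\[
\cC f=P_Kf+a\phi_{K+1}+p(f,h).
\]
Then
\begin{equation}\label{clocktrack}
\|S_tf-S_t\cC f\|\le C_0(R+1)\,a\,e^{-(\mu-b)t}.
\end{equation}
With $R_1=(1+C_0)(R+1)$, the values of $\cC$ lie in
\[
\Sigma=\{g\in W_{R_1}:Q_Kg=a\phi_{K+1}\}.
\]
The set $\mathcal I=\bigcup_{t\ge0}S_t\Sigma$ lies in a ball $W_{R_2}$, and $\|F(v)\|_{H^r}\le C_2$ on $\mathcal I$. Here $R_2$ and $C_2$ do not depend on $K$. From now on $\Lambda=\Lambda(R_2)$, and we enlarge $b$ so that $b\ge1+4\Lambda$.

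Let $g,\bar g\in\Sigma$ and $\tau\ge0$. Put $w_0=S_\tau g-\bar g$ and $\sigma=(1-e^{-\mu\tau})/\mu$. Duhamel's formula gives
\[
\langle S_\tau g,\phi_{K+1}\rangle\le ae^{-\mu\tau}+C_2a\sigma,\qquad\|Q_{K+1}w_0\|_{H^r}\le C_2\sigma .
\]
The first inequality implies $\|w_0\|\ge(\mu-C_2)a\sigma$. For large $K$, the second then implies
\[
\|Q_{K+1}w_0\|_{H^1}\le(1+\mu)^{1/2}C_2a\sigma\le\tfrac12\|w_0\| .
\]
Hence $\|A^{1/2}w_0\|^2\le(\mu+1)\|w_0\|^2$.

Now let $w(t)=S_{t+\tau}g-S_t\bar g$. Lemma \ref{lem:freq} gives $\|w(s)\|\le e^{(\mu+1+2\Lambda)(t-s)}\|w(t)\|$ for $s\le t$. By the definition of $K'$, we have $K'\ge K+1$ and $\mu':=\mu_{K'+1}\ge\mu+1+4\Lambda$. Therefore
\begin{align*}
\|Q_{K'}w(t)\|&\le\tfrac12e^{-\mu't}\|w_0\|+\Lambda\int_0^te^{-\mu'(t-s)}\|w(s)\|\,ds\\
&\le\Big(\tfrac12e^{-2\Lambda t}+\Lambda\int_0^te^{-2\Lambda(t-s)}ds\Big)\|w(t)\|=\tfrac12\|w(t)\| .
\end{align*}
Up to sign, every difference of two points of $\mathcal I$ has the form $w(t)$. So $\|v-\bar v\|\le2\|P_{K'}(v-\bar v)\|$ on $\mathcal I$. By Kirszbraun's theorem, the inverse of $P_{K'}|_{\mathcal I}$ extends to a $2$-Lipschitz map $\cR:U_{K'}\to L_2(\M)$.

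Let $\bar F$ be a globally Lipschitz function that agrees with $F$ on the range of all functions in $W_{R_2}$. Put $\mathcal F(c)=P_{K'}\bar F(\cR c)$. For $g\in\Sigma\subset U_{K'}$, the curve $P_{K'}S_tg$ solves \eqref{ode} and starts at $g$. By uniqueness it equals $\cD(t,g)$, so $\cR(\cD(t,g))=S_tg$. The error estimate now follows from \eqref{clocktrack}, and $K'/K\to1$ follows from \eqref{weyl}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
The upper bound is Theorem \ref{thm:main} with $\mathcal G=S_t$. For the lower bound let $\rho=R(1+\mu_{K+1})^{-r/2}$. The sphere $\{f\in U_{K+1}:\|f\|=\rho\}$ lies in $W_R$. By the Borsuk-Ulam theorem it contains an $f$ with $\cC f=\cC(-f)$. Lemma \ref{lem:freq} gives
\[
\|S_tf-S_t(-f)\|\ge2\rho\,e^{-(\mu_{K+1}+2\Lambda)t}.
\]
The error at one of the points $\pm f$ is at least half of this.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dim}]
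By Theorem \ref{thm:width}, $e_K(t_0)\le\delta$ forces $\mu_{K+1}t_0\ge(1-o(1))\log(1/\delta)$. Conversely, the model of Theorem \ref{thm:blocks} has error at most $\delta$ on $[t_0,\infty)$ as soon as $(\mu_{K+1}-b)t_0\ge\log(C/\delta)$. Now apply \eqref{weyl} and $K'\sim K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}(a)]
In this proof constants may depend on $t$.

\emph{Upper bound.} Let $\mu=\mu_{K+1}$ and $w(s)=S_sf-S_sP_Kf$, with potential $V$ as in \eqref{bv}. For $\|\xi\|=1$, let $z$ solve $-z_s+Az=Vz$ on $[0,t]$ with $z(t)=\xi$. Then $\langle w(t),\xi\rangle=\langle Q_Kf,z(0)\rangle$. Multiplication by $V$ is uniformly bounded on $H^j$ for $0\le j\le r$. Smoothing therefore gives $\|z(s)\|_{H^r}\le C$ for $s\le t/2$. By Duhamel's formula on $[0,t/2]$,
\[
\|Q_Kz(0)\|_{H^r}\le Ce^{-\mu t/2}+C\int_0^{t/2}e^{-\mu s}ds\le C/\mu .
\]
Thus $|\langle w(t),\xi\rangle|\le(1+\mu)^{-r}\|f\|_{H^r}\|Q_Kz(0)\|_{H^r}\le C\mu^{-r-1}$, which gives
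\begin{equation}\label{linup}
\|S_tf-S_tP_Kf\|\le CK^{-(2r+2)/d}.
\end{equation}

\emph{Lower bound.} Since $e_K^{\rm lin}$ is nonincreasing in $K$, we may assume that $K$ is large. The zeros of $F''$ are isolated, so there is a constant function $v_0\in W_{R/2}$ with $F''(v_0)\ne0$. The space $U_{2K+1}\cap U_K^\perp$ has dimension $K+1$. It therefore contains an $h$ with $\cC h=0$ and $\|h\|_{H^r}=R/2$. We have $\|h\|\asymp K^{-r/d}$, $\int h=0$, and $\|h\|_\infty\to0$ as $K\to\infty$.

Let $v(s)=S_sv_0$, which is constant in space. Put $w=S_s(v_0+h)-v(s)$ and $m=\int_\M w$. Then
\[
m'=F'(v)m+\int_\M n(v,w),\qquad m(0)=0 .
\]
For a fixed small $s_0\in(0,t]$ and large $K$, the function $n(v,w)$ has one sign on $\M\times[0,s_0]$, and $|n|\ge cw^2$ there. Lemma \ref{lem:freq} gives
\[
\int_0^{s_0}\|w\|^2ds\ge\|h\|^2\int_0^{s_0}e^{-2(\mu_{2K+1}+2\Lambda)s}ds\ge cK^{-(2r+2)/d}.
\]
On $[s_0,t]$ we have $|n|\le Cw^2$. We also have $\|w\|\le CK^{-(2r+2)/d}$ there, by \eqref{linup} at time $s_0$ and \eqref{gron}, because $P_K(v_0+h)=v_0$. Hence
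\[
|m(t)|\ge cK^{-(2r+2)/d}-CK^{-(4r+4)/d}.
\]
Since $v_0$ and $v_0+h$ have the same code, the error at one of them is at least $\|w(t)\|/2\ge c|m(t)|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}(b)]
\emph{A point on a basin boundary.} Let $\mathcal O$ be the set of initial conditions whose solution is strictly positive at some time. Such solutions converge uniformly to $1$. The set $\mathcal O$ is open, and by comparison it contains every function that lies above one of its elements. For small $\kappa>0$ put
\[
f=\kappa\phi_2+\inf\{s\in\R:\kappa\phi_2+s\in\mathcal O\}.
\]
The infimum has absolute value at most $\kappa\|\phi_2\|_\infty$, so we may assume $f\in W_{R/2}$. We have $f\notin\mathcal O$, and $f+s\in\mathcal O$ for all $s>0$. The solution $u=S_tf$ is bounded in $C^1$ and has $\min u\le0$ at all times. So $\|u(t)-1\|\ge c_*>0$ for all $t$, and $c_*$ does not depend on $K$.

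It suffices to find $h\in W_{R/2}$ with $\cC h=0$ and $S_2(f+h)>S_2f$ everywhere. Indeed, then $S_2(f+h)\ge S_2(f+s)$ for small $s>0$, so $g=f+h$ belongs to $\mathcal O$, and the claim holds with $c=c_*$. From here on constants may depend on $K$.

\emph{Choice of $h$.} The function $f$ is not constant. By the strong maximum principle it must be negative somewhere, since otherwise $f\in\mathcal O$. Choose an open ball $D$ and $s_0\in(0,1/4]$ with $u\le-c$ on $D\times[0,s_0]$. Choose distinct points $x_0,\dots,x_K\in D$. For a unit vector $\alpha\in\R^{K+1}$ put
\[
\Psi(s)=A^{r+1}e^{-sA}\sum_{i=0}^K\alpha_i\delta_{x_i}.
\]
As $s\to0$, the $j$-th time derivative of the heat kernel has absolute value $\asymp s^{-j-d/2}$ on the diagonal, and is bounded at any fixed positive distance from it \cite[Chapter 2]{BGV}. So, for small $s$ and uniformly in $\alpha$,
\[
\|\Psi(s)\|\asymp s^{-r-1-d/4},\qquad\|\Psi(s)\|_{H^r}\asymp s^{-r/2}\|\Psi(s)\| .
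\]
Also $\Psi$ is bounded outside $D\times(0,s_0]$. For small $\tau>0$ choose $\alpha$ with $\cC\Psi(\tau)=0$. Let $h=\rho\Psi(\tau)$, where $\rho>0$ is determined by $\|h\|_{H^r}=R/2$. Then $e^{-sA}h=\rho\Psi(\tau+s)$, and
\[
\|h\|\asymp\tau^{r/2},\quad\rho\asymp\tau^{r+1+d/4}\|h\|,\quad\int_0^1\|e^{-sA}h\|\,ds\le C\tau\|h\|,\quad\int_0^1\|e^{-sA}h\|^2ds\asymp\tau\|h\|^2 .
\]
In particular $\rho=o(\tau\|h\|^2)$ and $\|h\|_\infty\to0$ as $\tau\to0$.

\emph{The sign of the difference.} Let $w=S_s(f+h)-u$. Duhamel's formula and Gronwall's inequality give $\|w(s)-e^{-sA}h\|\le C\tau\|h\|$ on $[0,1]$. Outside $D\times[0,s_0]$ we have $|e^{-sA}h|\le C\rho$. It follows that the integral of $w^2$ over $D\times[0,s_0]$ is at least $c\tau\|h\|^2$, while over the rest of $\M\times[0,1]$ it is at most $C\tau^2\|h\|^2$. For $s\in[1,2]$, \eqref{gron} gives $\|w(s)\|_\infty\le C\|w(1/2)\|\le C\tau\|h\|$.

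Let $\Phi(x;y,s)$ be the fundamental solution of $\partial_s+A-F'(u)$ from time $s$ to time $2$. For $s\le1$ it is smooth and lies between two positive constants. For all $s<2$ its integral in $y$ is bounded. We have
\[
w(x,2)=\langle\Phi(x;\cdot,0),h\rangle+\int_0^2\!\!\int_\M\Phi(x;y,s)\,(-3u-w)\,w^2\,dy\,ds .
\]
Moving $A^{r+1}e^{-\tau A}$ onto $\Phi$ shows that the first term is $O(\rho)$. For small $\tau$ we have $-3u-w\ge c$ on $D\times[0,s_0]$, since $\|w\|_\infty\le C\|h\|_\infty$. Therefore
\[
w(x,2)\ge c\tau\|h\|^2-C\tau^2\|h\|^2-C\rho>0
\]
for all $x\in\M$ once $\tau$ is small enough.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ZD} Y. Zelig and S. Dekel, Numerical methods for PDEs over manifolds using spectral physics informed neural networks, arXiv:2302.05322.
\bibitem{LMK} S. Lanthaler, S. Mishra and G. E. Karniadakis, Error estimates for DeepONets: a deep learning framework in infinite dimensions, Trans. Math. Appl. 6 (2022).
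\bibitem{FOW} T. Furuya, R. Ozawa and J.-N. Wang, Approximation theory of Laplacian-based neural operators for reaction-diffusion systems, arXiv:2605.12025.
\bibitem{Sch} H. Schaeffer, Neural network approximation and structural complexity of semilinear PDEs with lower bounds, arXiv:2610.40384.
\bibitem{TS} K. Taniguchi and S. Sonoda, Generalization error bounds for Picard-type operator learning in nonlinear parabolic PDEs, arXiv:2605.10277.
\bibitem{FST} C. Foias, G. R. Sell and R. Temam, Inertial manifolds for nonlinear evolutionary equations, J. Differential Equations 73 (1988).
\bibitem{FSTi} C. Foias, G. R. Sell and E. S. Titi, Exponential tracking and approximation of inertial manifolds for dissipative nonlinear equations, J. Dynam. Differential Equations 1 (1989).
\bibitem{Zelik} S. Zelik, Inertial manifolds and finite-dimensional reduction for dissipative PDEs, Proc. Roy. Soc. Edinburgh A 144 (2014).
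\bibitem{XR} X. Xie and C. W. Rowley, Inertial manifold neural operator for dissipative time-dependent partial differential equations, arXiv:2608.23546.
\bibitem{MS} J. Mallet-Paret and G. R. Sell, Inertial manifolds for reaction diffusion equations in higher space dimensions, J. Amer. Math. Soc. 1 (1988).
\bibitem{Rom16} A. V. Romanov, On the hyperbolicity properties of inertial manifolds of reaction-diffusion equations, arXiv:1602.08953.
\bibitem{MSS} J. Mallet-Paret, G. R. Sell and Z. Shao, Obstructions to the existence of normally hyperbolic inertial manifolds, Indiana Univ. Math. J. 42 (1993).
\bibitem{EKZ} A. Eden, V. Kalantarov and S. Zelik, Counterexamples to the regularity of Ma\~n\'e projections in the attractors theory, Russian Math. Surveys 68 (2013).
\bibitem{Fur} A. V. Fursikov, Stabilizability of a quasi-linear parabolic equation by means of a boundary control with feedback, Sb. Math. 192 (2001).
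\bibitem{BRS} V. Barbu, S. S. Rodrigues and A. Shirikyan, Internal exponential stabilization to a nonstationary solution for 3D Navier-Stokes equations, SIAM J. Control Optim. 49 (2011).
\bibitem{Henry} D. Henry, Geometric Theory of Semilinear Parabolic Equations, Springer, 1981.
\bibitem{Simon} L. Simon, Asymptotics for a class of non-linear evolution equations, with applications to geometric problems, Ann. of Math. 118 (1983).
\bibitem{DHM} R. DeVore, R. Howard and C. Micchelli, Optimal nonlinear approximation, Manuscripta Math. 63 (1989).
\bibitem{AN} S. Agmon and L. Nirenberg, Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space, Comm. Pure Appl. Math. 20 (1967).
\bibitem{Hor} L. H\"ormander, $L^2$ estimates and existence theorems for the $\bar\partial$ operator, Acta Math. 113 (1965).
\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, Controllability of Evolution Equations, Seoul National University, 1996.
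\bibitem{CFNT} P. Constantin, C. Foias, B. Nicolaenko and R. Temam, Integral Manifolds and Inertial Manifolds for Dissipative Partial Differential Equations, Springer, 1989.
\bibitem{Rom00} A. V. Romanov, Finite-dimensional limiting dynamics for dissipative parabolic equations, Sb. Math. 191 (2000).
\bibitem{BGV} N. Berline, E. Getzler and M. Vergne, Heat Kernels and Dirac Operators, Springer, 1992.
\end{thebibliography}
\end{document}
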